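# Conditionally Optimal Approximation Exponents for Social Influence Maximization in Hypergraphs of Fixed Rank r ≥ 3 and Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Social Influence Maximization Problem in Hypergraph (SIMPH), a hyperedge can activate its tail only after its whole head is active. The sandwich framework of Zhu et al. gives a data-dependent guarantee, which can lose a factor of order $n$ on very simple instances with $n$ nodes. We give a guarantee that is known in advance. Fix $r\ge3$ and $D\ge1$, and suppose that every head has at most $r$ nodes and every chain of influence has at most $D$ crowd hyperedges. Then SIMPH has a randomized polynomial-time $O(n^{\theta+\epsilon})$-approximation, where $\theta=1-\tau^D$ and $\tau$ is the positive root of $\tau+\tau^2+\dots+\tau^D=1/(r-1)$. Under the planted dense subhypergraph conjecture, no smaller exponent is possible. For $r=2$ and $D=1$ both statements hold with exponent $1/4$. For $r=2$ and $D\ge2$ we prove only an upper bound. On unrestricted hypergraphs, the algorithm adds a third term to the sandwich guarantee.

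**Index Terms**—Social influence maximization, crowd influence, hypergraph, approximation exponent, planted dense subhypergraph

## 1 Introduction

Influence maximization asks for $k$ seed users whose cascade is as large as possible in expectation. Zhu, Zhu, Ghosh, Wu and Yuan [1] added crowd influence to this problem. In their model a hyperedge $(H_e,v)$ tries to activate $v$ once all of $H_e$ is active. The expected spread $\sigma$ is then not submodular.

Their main result [1, Theorem 5.2] uses submodular bounds $\sigma_L\le\sigma\le\sigma_U$ to find a seed set $S$ with

$$\sigma(S)\ge\max\Big\{\frac{\sigma(S_U)}{\sigma_U(S_U)},\frac{\sigma_L(S_L^*)}{\sigma(S^*)}\Big\}\frac{1-\epsilon}{1+\epsilon}\Big(1-\frac1e-\epsilon\Big)\sigma(S^*).\tag{1}$$

Here $S^*$ and $S_L^*$ maximize $\sigma$ and $\sigma_L$, and $S_U$ approximately maximizes $\sigma_U$. The factor in (1) can be $O(1/n)$ even if every crowd has two members and no crowd feeds another.

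We study the best guarantee in terms of the size of a crowd and the number of successive crowds. There are two challenges. A single round of crowd influence already contains a densest subhypergraph problem in which the gains of different hyperedges overlap. Later rounds start from random active sets that may be much larger than the budget.

### 1.1 Related Works

Without crowds, Kempe et al. [2] obtain the ratio $1-1/e-\epsilon$. The sandwich method is due to Lu et al. [3]. Hung et al. [4] prove $n^{1-\epsilon}$-inapproximability for hyperedge cascades, using unbounded heads, and give an $n$-approximation. Polynomial hardness persists for nearly submodular cascades [5], [6]. Zheng et al. [7] give guarantees in terms of the supermodular degree, which can be linear in $n$ even for crowds of two.

D'Angelo et al. [8] give an $O(\sqrt n)$-approximation for a problem of coverage by pairs. In our setting, greedy selection of $r^D$-tuples loses a factor $O(k^{r^D-1})$, and any $k$ seeds lose at most $n/k$. This gives the elementary exponent $1-r^{-D}$. We know of no better published bound for SIMPH with bounded $r$ and $D$.

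Bhaskara et al. [9] approximate Densest $k$-Subgraph within $n^{1/4+\epsilon}$, and Chlamtáč et al. [10] reach $n^{0.698}$ for 3-uniform hypergraphs. These problems have one round and additive gains. Our algorithm takes from [9] the idea of locating an optimum through repeated neighborhoods and intersections. Its kernels are modeled on Rossman's quasi-sunflowers [11].

Our hardness assumption is the randomly planted form of the Hypergraph Dense versus Random conjecture [12]. It is a stronger assumption than the form in [12], where the dense instance is adversarial. Dhawan et al. [13] give low-degree evidence for it. Nested planting was used for target set selection by Charikar et al. [14].

### 1.2 Contributions

1) For each fixed $r\ge3$, one algorithm achieves the ratio $O(Dn^{\theta(r,D)+\epsilon})$ on instances of rank at most $r$ and depth at most $D$, for all $D$. It also strengthens (1) on unrestricted instances (Theorem 5.2).
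2) Under the planted dense subhypergraph conjecture, $\theta(r,D)$ is optimal for all fixed $r\ge3$ and $D\ge1$ (Theorem 3.1).
3) For rank two we obtain the exponent $1/4$ at depth one, which is optimal under the same conjecture, and $1-1/(2^D-1)$ at fixed depth $D\ge2$ (Corollary 5.1).

For example, $\theta(3,1)=1/2$, $\theta(4,1)=2/3$ and $\theta(3,2)=\sqrt3/2$. The elementary exponents are $2/3$, $3/4$ and $8/9$.

Section 2 defines the problem, Section 3 proves hardness, and Section 4 relates many rounds to one. Section 5 gives the algorithm and Section 6 concludes. Table 1 lists the notation.

TABLE 1
Frequently Used Notation

| Notation | Description |
|---|---|
| $n$, $k=n^\kappa$ | number of nodes, number of seeds |
| $r$, $D$ | bounds on rank and depth |
| $\gamma$ | $r-(r-1)\kappa$ |
| $\sigma$ | expected spread |
| $\sigma_D$ | expected spread after $D$ crowd rounds |

## 2 Problem Formulation

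### 2.1 Independent Cascade Model

Let $G=(V,E,P)$ be a directed hypergraph. As in [1], an edge $e=(H_e,v)$ has head $H_e$ and tail $v$. It is *normal* if $|H_e|=1$ and a *crowd edge* otherwise. In a *realization*, each edge is live independently with probability $P_e$. Starting from $S$, a live edge with a fully active head activates its tail. The expected final number of active nodes is $\sigma(S)$.

### 2.2 Influence Maximization in Hypergraph

SIMPH asks to maximize $\sigma(S)$ subject to $|S|\le k$. The *rank* of $G$ is $\max_e|H_e|$. A *chain* is a sequence of edges with distinct tails in which each tail lies in the head of the next edge. The *depth* is the largest number of crowd edges in a chain. Normal edges are not counted.

For $r\ge3$ define $\tau>0$ and $\theta$ by

$$(r-1)(\tau+\tau^2+\dots+\tau^D)=1,\qquad\theta(r,D)=1-\tau^D.$$

Then $1/r<\tau\le1/(r-1)$, so $\theta(r,D)<1-r^{-D}$. We will use the identity

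$$x\big(r-(r-1)x^D\big)-1=(1-x)\big((r-1)(x+\dots+x^D)-1\big).\tag{2}$$

## 3 Properties of Influence Maximization in Hypergraph

### 3.1 Hardness Results

Let $G_u(U,g)$ contain each $u$-subset of $U$ independently, with the common probability that gives $|U|^g$ edges in expectation. Call two distributions *indistinguishable* if every randomized polynomial-time test has advantage $o(1)$.

**Conjecture 3.1 (Planted dense subhypergraph).** *Fix $u$, $1<g'<g<u$ and $0<\xi<1/2$. Let $U\subseteq[N]$ be a uniformly random set of size $\lfloor N^\xi\rfloor$. Then $G_u([N],g)$ and $G_u([N],g)\cup G_u(U,g')$ are indistinguishable.*

**Theorem 3.1.** *Assume Conjecture 3.1 and fix $r\ge3$, $D\ge1$ and $\epsilon>0$. No randomized polynomial-time algorithm approximates SIMPH of rank at most $r$ and depth at most $D$ within $n^{\theta(r,D)-\epsilon}$, even if all probabilities are 1. The same holds for $(r,D)=(2,1)$ with exponent $1/4-\epsilon$.*

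**Proof.** *Directed form.* Let $\mathcal R(U,g)$ consist of a Poisson number, with mean $|U|^g$, of independent uniform pairs $(H,v)$, where $H\subseteq U$, $|H|=r$ and $v\in U\setminus H$.

Let $1<g'<g<r$ and $u=2r+1$. In total variation, $G_u(U,g)$ is within $|U|^{2g}/\binom{|U|}{u}=o(1)$ of a Poisson collection of uniform $u$-sets, and likewise for $g'$. The expected number of background edges inside the planted set is at most $N^{g-u/2}=o(1)$. Choose a uniform pair $(H,v)$ inside each edge. The conjecture then shows that $\mathcal R([N],g)$ is indistinguishable from $\mathcal R([N],g)+\mathcal R(U,g')$, where $+$ is multiset union.

Next, keep each tail with probability $|U|^{-\delta}$, and otherwise redraw it uniformly from $[N]\setminus H$. This preserves the law of $\mathcal R([N],g)$. It splits $\mathcal R(U,g')$ into $\mathcal R(U,g'-\delta)$ and an independent Poisson collection of *outgoing pairs*. These have heads in $U$, uniform tails outside their heads, and expected number $(1-o(1))|U|^{g'}$.

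*Nesting.* Choose rational $\xi<1/2$ and a small rational $\delta>0$. Put

$$n_0=k,\quad n_{j+1}=\lceil n_j^{1/\xi}\rceil,\quad N=n_D,\quad g=r-(r-1)\xi^D,\quad g_j=g-2(D-j)\delta.$$

Then $\lfloor n_{j+1}^\xi\rfloor=n_j$ and $k=\Theta(N^{\xi^D})$. Let $\mathcal P_0=\mathcal R([n_0],g_0)$. To sample $\mathcal P_{j+1}$, pick a random $n_j$-set $U\subseteq[n_{j+1}]$ and take the union of

- $\mathcal R([n_{j+1}],g_{j+1})$,
- the outgoing pairs of $U$ for $g'=g_j+\delta$, and
- a copy of $\mathcal P_j$ placed on $U$.

Each $\mathcal P_j$ is indistinguishable from $\mathcal R([n_j],g_j)$. Indeed, all sizes are polynomially related, so by induction the copy of $\mathcal P_j$ inside $\mathcal P_{j+1}$ may be replaced by $\mathcal R(U,g_j)$. The result is the planted distribution with redrawn tails described above.

*The instance.* Given a collection of pairs on $[N]$, take layers $0,\dots,D$, each a copy of $[N]$. For every $j<D$ and every pair $(H,v)$, add a crowd edge from $H$ in layer $j$ to $v$ in layer $j+1$. Also join every node to its next copy by a normal edge. All probabilities are 1. The rank is at most $r$, the depth is at most $D$, and $n=(D+1)N$.

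*Random case.* Under $\mathcal R([N],g)$, a Chernoff bound and a union bound show that, with high probability, every set of $s\ge1$ nodes contains the heads of $O(N^g(s/N)^r+s\log N)$ pairs. We have $N^g(k/N)^r=O(k)$. Induction over the layers now shows that any $k$ seeds activate at most $k\log^{O(1)}N$ nodes.

*Planted case.* Under $\mathcal P_D$ there are nested planted sets $U_0\subset\dots\subset U_D=[N]$. Seed $U_0$ in layer 0.

Suppose first that $r\ge3$ and $(r,D)\ne(3,1)$. Then $\tau<1/2$, and we take $\xi$ slightly above $\tau$. By (2), $\xi g>1$, so $\xi g_0>1$ for small $\delta$. With high probability every node of $U_{j+1}\setminus U_j$ is therefore the tail of an outgoing pair of $U_j$. Hence all of layer $D$ becomes active. The gap between the two cases is $N^{1-\xi^D-o(1)}$, and its exponent tends to $\theta(r,D)$ as $\xi\to\tau$.

If $D=1$ and $r\in\{2,3\}$, the outgoing pairs activate $\Omega(\min\{N,k^{g_0}\})$ nodes with high probability. As $\xi\to1/2$ and $\delta\to0$, the exponent of the gap tends to $1/4$ for $r=2$ and to $1/2$ for $r=3$.

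The spread of a given set can be computed exactly in these instances. A better approximation would thus distinguish $\mathcal P_D$ from $\mathcal R([N],g)$. □

### 3.2 Limits of the Sandwich Framework

The next example adapts one given for the greedy algorithm in [4].

**Theorem 3.2.** *For small $\epsilon$, Algorithm 5 of [1] can lose a factor $\Omega(n)$ at rank two and depth one.*

**Proof.** Let $k=2$ and let all probabilities be 1. The head $\{a,b\}$ has edges to $M$ private tails. Each of two decoys $c_1,c_2$ has a normal edge to a private leaf, and $10M$ edges $(\{c_i,u\},v)$ with private $u$ and $v$. Then $n=\Theta(M)$ and $\sigma(\{a,b\})=M+2$, while every other pair has spread at most 4.

For large $M$, the pair $\{a,b\}$ has at most half the value of $\{c_1,c_2\}$ under both bounds of [1], and the greedy algorithm starts with a decoy. So none of the three candidates of that algorithm is $\{a,b\}$. □

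## 4 Lower Bound and Upper Bound

We bound $\sigma$ from below by stopping after $D$ crowd rounds. We then bound the stopped process from above using a single round.

### 4.1 The Lower Bounds

Fix $r$ and a realization, and ignore edges with more than $r$ head nodes. Put $B_0=S$. Let $A_j$ be the set reachable from $B_j$ by live normal edges. Let $B_{j+1}$ consist of $A_j$ and the tails of the live crowd edges with heads in $A_j$. Define $\sigma_D(S)=\mathbb E|A_D|$, and let $S_D^*$ maximize $\sigma_D$ subject to $|S|\le k$.

**Theorem 4.1.** *We have $\sigma_D\le\sigma$, with equality if the rank is at most $r$ and the depth is at most $D$. In each realization, a node of $A_D$ still belongs to $A_D$ when $S$ is replaced by a suitable subset of at most $r^D$ seeds.*

**Proof.** The inequality is immediate. For $j\ge1$, a node of $A_j\setminus A_{j-1}$ is reached, by a simple normal path outside $A_{j-1}$, from the tail of a crowd edge with head in $A_{j-1}$. If $j\ge2$, that head meets $A_{j-1}\setminus A_{j-2}$. By induction the node ends a chain with $j$ crowd edges, and it needs at most $r^j$ seeds. At depth at most $D$ we therefore have $A_{D+1}=A_D$. □

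### 4.2 The Upper Bounds

**Theorem 4.2.** *Let $r\ge3$ and $\kappa\le\tau^D$. Suppose that $\sigma_1(X)\le\Lambda K^\gamma$ whenever $k\le K\le n$ and $|X|\le K$. Then*

$$\sigma_D(S_D^*)\le D\Lambda k\,n^{\theta(r,D)}.$$

**Proof.** Put $y=\tau^D-\kappa$, $a_0=\kappa$ and $a_{j+1}=y+\gamma a_j$. This sequence is nondecreasing. We first show that $a_D\le1$.

Let $b_j=\tau^{D-j}$ and $\gamma^*=r-(r-1)\tau^D$. By (2), $\gamma^*=1/\tau$, so $b_{j+1}=\gamma^*b_j$. A direct calculation gives

$$b_1-a_1=(r-1)\,y\,(1-\kappa-\tau^D).$$

This is nonnegative because $\tau\le1/2$, which settles $D=1$. For $D\ge2$ it is at least $y$, because $\tau^D\le1/4$.

Suppose that $b_j-a_j\ge y$ with $1\le j<D$. Then $a_j\le\tau$. Using $\gamma=\gamma^*+(r-1)y$ and $(r-1)(\tau+\tau^D)\le1$, we get

$$b_{j+1}-a_{j+1}=\gamma^*(b_j-a_j)-y-(r-1)ya_j\ge y\big(r-1-(r-1)(\tau+\tau^D)\big)\ge y.$$

Hence $a_D\le b_D=1$.

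Now run the process from $S_D^*$. The sets $B_0,\dots,B_j$ are determined by exposing the edges with heads in $A_{j-1}$, and no edges when $j=0$. Every exposed live edge has its tail in $B_j$. Resampling the exposed edges can therefore only enlarge the continuation from $B_j$. It follows that

$$\mathbb E\big[|B_{j+1}|\mid B_j\big]\le\mathbb E\big[|A_{j+1}|\mid B_j\big]\le\sigma_1(B_j).$$

Put $K_j=n^{a_j}\in[k,n]$. By Markov's inequality,

$$\Pr\big[|B_j|\le K_j,\ |B_{j+1}|>K_{j+1}\big]\le\Lambda K_j^\gamma/K_{j+1}=\Lambda n^{-y}.$$

Since $|B_0|\le K_0$, either one of these events occurs with $j\le D-2$, or $|B_{D-1}|\le K_{D-1}$. Thus

$$\mathbb E|A_D|\le(D-1)\Lambda n^{1-y}+\Lambda K_{D-1}^\gamma\le D\Lambda n^{1-y}=D\Lambda k\,n^{\theta(r,D)}.\qquad\square$$

## 5 List Refinement Method

To apply Theorem 4.2, we need $k$ seeds that compete in one round with every set of every size $K\ge k$. We find them by solving a coverage problem.

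### 5.1 Sampling and Tuple Coverage

**Definition 5.1 (Tuple coverage).** *An instance of arity $r$ has a set $Z$ of $n^{O(1)}$ elements. Each $z\in Z$ has a set $W_z\subseteq V^r$ of witnesses, closed under permuting coordinates. A set $X$ covers $z$ if $W_z\cap X^r\ne\emptyset$, and $f(X)$ is the number of covered elements.*

Draw $n^4$ realizations, and let $Z$ consist of all pairs of a sampled realization and a node. A tuple is a witness for $(\omega,v)$ if seeding its entries puts $v$ in $A_1$ under $\omega$. By Theorem 4.1, $f/n^4$ is the empirical version of $\sigma_1$.

Nonempty sets have spread at least 1. Hoeffding's inequality and a union bound over $2^n$ sets therefore give the following. With probability $1-o(1)$, the empirical versions of $\sigma_1$ and $\sigma$ are within a factor $1\pm\epsilon$ of the true values on all sets.

In Sections 5.2 and 5.3, $r\ge2$ and $\epsilon\in(0,1/2)$ are fixed, $n$ is large, and $r\le k\le n^{1/(r-1)}$. The algorithm generates *candidates*, which are sets of at most $2rk$ nodes. In the analysis, $\alpha$ is the largest value of $f$ on a candidate, and $\rho=\alpha/k$.

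### 5.2 Greedy Strategies on Lists

A *list* is a subset of $V$. We use one property of greedy maximum coverage. If $q$ greedily chosen sets have union $Z'$, then every available set has at most $|Z'|/q$ elements outside $Z'$.

A *cell* is a tuple of lists $Q=(U_1,\dots,U_r)$. Independently for each $i$, draw $R_i\subseteq U_i$ as follows.

- If $|U_i|\le k$, put $R_i=U_i$ and $p_i=1$.
- Otherwise choose a prime $q\in[|U_i|,2|U_i|]$ and label $U_i$ by distinct residues modulo $q$. For uniform $a\ne0$ and $b$, put $R_i=\{v:(av+b)\bmod q<k\}$ and $p_i=k/q$.

Then $|R_i|\le k$. Each node of $U_i$ is chosen with probability $p_i$, and two distinct nodes with probability at most $p_i^2$. There are polynomially many outcomes, so all probabilities below can be computed exactly. Write $p_I=\prod_{i\in I}p_i$ and $c=2^{-r}$.

For $I\subseteq[r]$ and $x_I\in\prod_{i\in I}U_i$, let $\pi_z(x_I)$ be the probability that $x_I$ extends to a witness of $z$ with $x_j\in R_j$ for all $j\notin I$. Call $x_I$ *robust* for $z$ if $\pi_z(x_I)\ge c^{r-|I|}$. A robust tuple with no robust proper restriction is a *kernel* of $z$, of *type* $I$. Every witness inside the cell is robust, so it restricts to a kernel.

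**Algorithm 1. Cell Procedure**

*Input:* a cell $Q$.

1. Greedily choose $k$ partial tuples, where a tuple counts the elements for which it is robust.
2. Let $Z_Q$ be the set of counted elements and $T$ the set of entries of the chosen tuples.
3. For every outcome of the sampling, output the candidate $T\cup R_1\cup\dots\cup R_r$.

**Lemma 5.1.** *For each processed cell $Q$:*

*(a) $|Z_Q|=O(\alpha)$, and each partial tuple is robust for $O(\rho)$ elements outside $Z_Q$.*

*(b) For each $I$, there are $O(\alpha/p_I)$ pairs $(z,x_I)$ in which $x_I$ is a kernel of $z$.*

**Proof.** The random candidate covers each element of $Z_Q$ with probability at least $c^r$. Together with the greedy property, this gives (a).

For (b), fix $z$ and $I\ne\emptyset$. For $J\subsetneq I$, let $\mu(x_J)$ be $p_{I\setminus J}$ times the number of kernels of $z$ of type $I$ that extend $x_J$. We show by downward induction on $|J|$ that

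$$\mu(x_J)<1\quad\text{and}\quad\mu(x_J)\le c^{-r}\pi_z(x_J).$$

Assume $\mu=\mu(x_J)>0$. Let $N$ count those kernels whose entries in $I\setminus J$ are all sampled, so that $\mathbb EN=\mu$. Group pairs of kernels by the set $J'\supseteq J$ on which they agree. The group $J'=J$ contributes at most $\mu^2$ to $\mathbb EN^2$. The group $J'=I$ contributes $\mu$, and by induction every other group contributes at most $\mu$. Hence

$$\Pr[N>0]\ge\frac{\mu}{\mu+2^r-1}\ge c\min\{1,\mu\}.$$

The samples outside $I$ are independent of those inside $I$, so $\pi_z(x_J)\ge c^{r-|I|+1}\min\{1,\mu\}$. On the other hand $x_J$ is not robust, so $\pi_z(x_J)<c^{r-|I|+1}$. Both claims follow.

Taking $J=\emptyset$ shows that $z$ has at most $c^{-r}\pi_z(\emptyset)/p_I$ kernels of type $I$. For $I=\emptyset$ this bound holds by the definition of robustness. Finally, $\sum_z\pi_z(\emptyset)\le\alpha$. □

The *load* of $v\in U_1$ is the sum of $p_{I\setminus\{1\}}$ over all pairs $(z,x_I)$ in which $x_I$ is a kernel of $z$ with $1\in I$ and $x_1=v$. Call $v$ *light* if its load is at most twice the average over $U_1$.

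Every light node has load $O(\rho)$. If $|U_1|>k$, this follows from Lemma 5.1(b) and $p_1\ge k/(2|U_1|)$. If $|U_1|\le k$, deleting the first coordinate preserves robustness, so all loads are zero.

Given $U_2,\dots,U_r$, put $V_0=V$, and let $V_{j+1}$ be the set of nodes of $V_j$ that are not light in the cell $(V_j,U_2,\dots,U_r)$. Stop at the empty set. The sizes at least halve, so this gives $O(\log n)$ cells, and each node is light in exactly one of them. We call them the *cells generated by* $U_2,\dots,U_r$.

A second procedure handles short lists.

**Algorithm 2. Short-List Procedure**

*Input:* a family $\mathcal L$ of lists and an integer $1\le L\le k$.

1. Set $X=\emptyset$, and repeat steps 2 and 3 for $\lfloor k/L\rfloor$ rounds.
2. For each $U\in\mathcal L$ with $|U|\le L$, greedily choose $L$ tuples $y\in V^{r-1}$. A tuple counts the elements not covered by $X$ that have a witness in $U\times\{y\}$. Let $Z_U$ be the set of counted elements.
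3. Add to $X$ a list $U$ with the largest $|Z_U|$, together with the entries of its tuples.
4. Output the candidate $X$.

**Lemma 5.2.** *There are a set $Z^0$ with $|Z^0|\le\alpha$ and, for each $U\in\mathcal L$ with $|U|\le L$, a set $Z_U$ with $|Z_U|\le2\rho L$, with the following property. For every $y$, at most $2\rho$ elements outside $Z^0\cup Z_U$ have a witness in $U\times\{y\}$.*

**Proof.** In some round, $\max_U|Z_U|\le\alpha/\lfloor k/L\rfloor\le2\rho L$. Let $Z^0$ be the set covered at the start of that round, and apply the greedy property. □

### 5.3 Refining the Lists

A *frame* over a family $\mathcal L$ is a triple $(Q,I,B)$, where $Q$ is a cell generated by members of $\mathcal L$, $I\subseteq[r]$ and $B\in\mathcal L$. Put $J=I\setminus\{1\}$. The *degree* of $y\in V^J$ is the number of elements that have a kernel $x_I$ in $Q$ with $x_J=y$. When $1\in I$, we count only kernels whose entry $x_1$ is light and belongs to $B$.

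For an integer $1\le\Delta\le|Z|$, let $Y$ be the set of tuples of degree at least $\Delta$. Order $J$ increasingly, and let $N(y')$ be the number of members of $Y$ with prefix $y'$. For every proper prefix $y'$ of a member of $Y$, possibly empty, and every power of two $\ell\le2n^r$, form the *derived list*

$$\{v:N(y'v)\ge N(y')/\ell\}.\tag{3}$$

It has at most $\min\{\ell,n\}$ nodes.

**Algorithm 3. List Refinement**

*Input:* a tuple coverage instance, $k$ and $\epsilon$.

1. Put $\eta=\epsilon/r$ and $h=\lceil2r/\eta^2\rceil$. Let $\mathcal L_0$ consist of $V$ and all singletons.
2. For $j<h$, obtain $\mathcal L_{j+1}$ by adding to $\mathcal L_j$ all lists derived from frames over $\mathcal L_j$.
3. Run Algorithm 1 on every cell generated by members of $\mathcal L_h$. Run Algorithm 2 on $\mathcal L_h$ for every $L\le k$.
4. Split the best candidate into $4r^2$ parts of size at most $\lfloor k/r\rfloor$, and return the best union of $r$ parts.

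Each stage enlarges the family polynomially and $h$ is constant, so the running time is polynomial. Every witness in the best candidate lies in a union of $r$ parts. Hence the output has at most $k$ nodes and value at least $\alpha/(4r^2)^r$.

For the analysis, fix $K=n^\lambda\in[k,n]$ and a set $X^*$ with $|X^*|\le K$. Put $f^*=f(X^*)$. For every element $z$ covered by $X^*$, fix a witness $x(z)\in(X^*)^r$. We will refute the assumption

$$f^*>n^\epsilon\rho K^\gamma.\tag{4}$$

The symbols $\lesssim$ and $\gtrsim$ hide factors $\log^{O(1)}n$.

Let $F$ be a set of elements covered by $X^*$. An *$(m,L)$-cover of coordinate $i$* for $F$ consists of at most $m$ lists, each of size at most $L$, whose union contains $x_i(z)$ for all $z\in F$. Here $L$ is an integer in $[1,n]$.

A *configuration* consists of such a set $F$ with $|F|\gtrsim f^*$, a number $t\in[0,\lambda]$, and an $(m_i,L_i)$-cover of every coordinate $i$, where

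$$m_iL_i^t\le n^t\ \text{ for all }i,\qquad L_1\le k\le L_2,\dots,L_r.\tag{5}$$

**Lemma 5.3.** *Assume (4), and take a configuration with lists in $\mathcal L_j$, where $j<h$. There are $F'\subseteq F$ with $|F'|\gtrsim f^*$, a coordinate $i\ge2$, and an $(m,L)$-cover of that coordinate for $F'$ by lists in $\mathcal L_{j+1}$, such that*

$$mL^t\le n^{-\eta}m_iL_i^t.$$

**Proof.** *Step 1: assigning frames.* For each $z\in F$ choose lists $U_i(z)\ni x_i(z)$ from the covers. Let $Q(z)$ be the cell generated by $U_2(z),\dots,U_r(z)$ in which $x_1(z)$ is light. The number of cells used is $\lesssim M$, where by (5)

$$M=\prod_{i\ge2}m_i\le(n/k)^{\lambda(r-1)}=K^{\gamma-1}.$$

Delete $z$ from $F$ if it lies in $Z_{Q(z)}$, or in the set $Z^0\cup Z_{U_1(z)}$ of Lemma 5.2 with $L=L_1$. Since $m_1L_1\le k(n/k)^t$, the number of deletions is

$$\lesssim\alpha K^{\gamma-1}\le\rho K^\gamma<n^{-\epsilon}f^*.$$

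So we still have $|F|\gtrsim f^*$. Restrict each $x(z)$ to a kernel in $Q(z)$, and keep in $F$ only the elements with the most common type $I$. Put $J=I\setminus\{1\}$ and $s=|J|$. Give $z$ the frame $(Q(z),I,B)$, with $B$ and two numbers $m_0,L_0$ as follows.

| Case | $B$ | $(m_0,L_0)$ |
|---|---|---|
| $1\notin I$ | $V$ | $(1,k)$ |
| $1\in I\ne[r]$ | $\{x_1(z)\}$ | $(K,1)$ |
| $I=[r]$ | $U_1(z)$ | $(m_1,L_1)$ |

The number of frames used is $\lesssim m_0M$. In each of them, the degrees sum to $O(\rho L_0\prod_{i\in J}(L_i/k))$. This follows from $p_i\ge k/(2L_i)$ for $i\ge2$, together with Lemma 5.1(b) in the first case and the bound on light loads in the other two.

*Step 2: counting tuples.* Partition $F$ into classes according to the frame and the tuple $x_J(z)$. Every class has $O(\rho)$ elements, by Lemma 5.1(a) in the first two cases and by Lemma 5.2 in the third.

At a logarithmic loss, keep only the classes with size in $[\Delta,2\Delta)$, for one integer $\Delta=O(\rho)$. The set $F$ is fixed from now on. Each $x_J(z)$ belongs to the set $Y$ of its frame, and

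$$|Y|\lesssim\frac\rho\Delta L_0\prod_{i\in J}\frac{L_i}k.\tag{6}$$

For $z\in F$ and $0\le a\le s$, define two counts.

- $N_a$ is the number of members of $Y$ that share the first $a$ entries of $x_J(z)$.
- $n_a$ is the number of $z'\in F$ with the same frame as $z$ for which $x_J(z')$ shares those entries.

Then $N_0=|Y|$, $N_s=1$ and $n_s<2\Delta$. At least half of the elements of $F$ have $n_0\gtrsim f^*/(m_0M)$.

Round $N_{a-1}/N_a$ up to a power of two $\ell_a$, and round $n_{a-1}/n_a$ down to a power of two $d_a$. Within that half there is a set $F''$ with $|F''|\gtrsim|F|$ on which all these numbers are constant. The products telescope, so

$$\prod_{a=1}^s\ell_a\lesssim\frac\rho\Delta L_0\prod_{i\in J}\frac{L_i}k,\qquad\prod_{a=1}^sd_a\gtrsim\frac{f^*}{m_0M\Delta}.\tag{7}$$

*Step 3: building covers.* Fix $a$, and let $i$ be the $a$-th member of $J$. Choose a uniform element of $F$, and take the list (3) given by its frame, its prefix of length $a-1$, and the parameters $\Delta$ and $\ell_a$.

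Let $u(v)$ count the $z\in F''$ with $x_i(z)=v$. Group $F$ by frame and by prefix of length $a-1$. If a group contains $b\ge1$ of the elements counted by $u(v)$, then it has at least $d_ab$ members, and its list contains $v$. So the random list contains $v$ with probability at least $d_au(v)/|F|$.

The nodes with $u(v)\ge|F''|/(2K)$ account for at least half of $F''$, because $|X^*|\le K$. Each of them is included with probability at least $\beta=d_a|F''|/(2K|F|)$. In particular $\beta\le1$. Taking $\lceil1/\beta\rceil\lesssim K/d_a$ independent lists includes each such node with probability at least $1/2$.

Thus coordinate $i$ has an $(m,L)$-cover for at least a quarter of $F''$, with $m\lesssim K/d_a$ and $L=\min\{\ell_a,n\}$.

*Step 4: one cover improves.* We have $\Delta^{1-t}\rho^t=O(\rho)$, and $m_i\le(n/k)^t$ for $i\ge2$. With (7) this gives

$$\prod_{a=1}^s\frac K{d_a}\ell_a^t\lesssim\frac\rho{f^*}\,\Gamma\prod_{i\in J}m_iL_i^t,\qquad\Gamma=K^s\,m_0L_0^t\Big(\frac{n^{r-1-s}}{k^{r-1}}\Big)^t.\tag{8}$$

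We claim that $\Gamma\le K^\gamma$. Recall that $k^{r-1}\le n$ and $t\le\lambda$.

- If $s=r-1$, the second case of the table does not occur, so $m_0L_0^t\le n^t$. Then $\Gamma\le K^{r-1}(n/k^{r-1})^\lambda=K^\gamma$.
- If $s\le r-2$, then $m_0L_0^t\le K$. Then $\Gamma\le K^{s+1}(n^{r-1-s}/k^{r-1})^\lambda=K^\gamma$.

By (4), the left side of (8) is $\lesssim n^{-\epsilon}\prod_{i\in J}m_iL_i^t$. This is impossible for $s=0$. So $1\le s\le r-1$, and one of the covers from Step 3 has $mL^t\lesssim n^{-\epsilon/(r-1)}m_iL_i^t$. For large $n$ this gives the lemma. □

**Theorem 5.1.** *Fix $r\ge2$ and $\epsilon\in(0,1/2)$. For large $n$ and $r\le k\le n^{1/(r-1)}$, Algorithm 3 returns in polynomial time a set $X$ with $|X|\le k$ such that*

$$f(X^*)=O\big(n^\epsilon K^\gamma f(X)/k\big)$$

*for every $K\in[k,n]$ and every $X^*$ with $|X^*|\le K$.*

**Proof.** Suppose that (4) holds. Start with all elements covered by $X^*$ and with $t=\lambda$. Cover the first coordinate by the singletons of $X^*$, and every other coordinate by the list $V$. This is a configuration. Apply Lemma 5.3 repeatedly, each time replacing $F$ by $F'$.

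If $L>k$, replace the cover of coordinate $i$ by the new cover. Condition (5) is preserved.

If $L\le k$, then $1\le mL^t\le n^{t-\eta}$, so $t\ge\eta$. In this case we *reset*. Swap coordinates 1 and $i$ in all the witnesses $x(z)$, use the new cover for coordinate 1, and cover every other coordinate by $V$. Replace $t$ by $t-\eta$. Condition (5) holds again, since $mL^{t-\eta}\le mL^t\le n^{t-\eta}$.

There are at most $1/\eta$ resets. Each $m_iL_i^t$ lies in $[1,n]$, so at most $(r-1)/\eta$ consecutive steps pass without a reset. Fewer than $h$ steps are therefore possible. But Lemma 5.3 allows $h$ steps, since a constant number of steps shrinks $F$ by only a polylogarithmic factor.

Hence (4) fails. The theorem follows from $\rho=\alpha/k=O(f(X)/k)$. □

### 5.4 Extended Sandwich Approximation Framework

Let $\sigma_L\le\sigma\le\sigma_U$ be any bounds for which $(1-1/e-\epsilon)$-approximate maximizers $S_L$ and $S_U$ are given.

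**Algorithm 4. Extended Sandwich Framework**

*Input:* $G$, $k$, $r$, $\epsilon$, and optionally $S_L$ and $S_U$.

1. Draw the sample of Section 5.1.
2. If $k<r$, return the seed set with the largest empirical spread.
3. If $k\le n^{1/(r-1)}$, let $S_C$ be the output of Algorithm 3, padded to $k$ nodes. Otherwise let $S_C$ be any $k$ nodes.
4. Return the member of $\{S_L,S_U,S_C\}$ with the largest empirical spread.

**Theorem 5.2.** *Fix $r\ge3$ and $\epsilon\in(0,1/2)$. Algorithm 4 runs in polynomial time. There is a constant $c_0=c_0(r,\epsilon)>0$ such that, on every hypergraph, its output satisfies with probability $1-o(1)$*

$$\sigma(S)\ge\frac{1-\epsilon}{1+\epsilon}\max\left\{\Big(1-\frac1e-\epsilon\Big)\frac{\sigma(S_U)}{\sigma_U(S_U)},\ \Big(1-\frac1e-\epsilon\Big)\frac{\sigma_L(S_L^*)}{\sigma(S^*)},\ \max_{D\ge1}\frac{c_0}{Dn^{\theta(r,D)+\epsilon}}\frac{\sigma_D(S_D^*)}{\sigma(S^*)}\right\}\sigma(S^*).$$

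*The third term does not require $S_L$ or $S_U$. In particular, if the rank is at most $r$ and the depth is at most $D$, the algorithm is an $O(Dn^{\theta(r,D)+\epsilon})$-approximation.*

**Proof.** Assume that the sample is accurate as in Section 5.1. Selection by empirical spread then loses at most the factor $(1-\epsilon)/(1+\epsilon)$. This settles the case $k<r$, and in the other cases it suffices to bound the spreads of the three sets in step 4.

The first two terms follow from the sandwich argument of [3], as used in [1]. Namely,

$$\sigma_U(S_U)\ge(1-1/e-\epsilon)\sigma(S^*),\qquad\sigma(S_L)\ge\sigma_L(S_L)\ge(1-1/e-\epsilon)\sigma_L(S_L^*).$$

For the third term, fix $D$. If $\kappa>\tau^D$, then

$$\sigma(S_C)\ge k\ge n^{1-\theta(r,D)}\ge n^{-\theta(r,D)}\sigma_D(S_D^*).$$

Otherwise $\kappa\le\tau^D\le1/(r-1)$, so Algorithm 3 was run. By Theorem 5.1 and the accuracy of the sample, the hypothesis of Theorem 4.2 holds with $\Lambda=O(n^\epsilon\sigma(S_C)/k)$. Hence

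$$\sigma_D(S_D^*)=O\big(Dn^{\theta(r,D)+\epsilon}\sigma(S_C)\big),$$

with a constant independent of $D$. The last statement of the theorem follows from Theorem 4.1. □

**Corollary 5.1.** *SIMPH of rank two has a randomized polynomial-time $O(n^{1/4+\epsilon})$-approximation at depth one, and an $O(n^{1-1/(2^D-1)+\epsilon})$-approximation at every fixed depth $D\ge2$.*

**Proof.** By Theorem 4.1, the sampled spread is a tuple coverage function of arity $w=2^D$. If $k<w$, enumerate all seed sets. Otherwise, if $\kappa\le1/(w-1)$, Theorem 5.1 with $K=k$ gives the exponent $(w-1)\kappa(1-\kappa)+\epsilon$. The first summand is at most $1/4$ for $w=2$, and at most $1-1/(w-1)$ for $w\ge4$. If $\kappa>1/(w-1)$, any $k$ seeds lose at most $n^{1-1/(w-1)}$. □

## 6 Conclusion

We added to the sandwich guarantee for SIMPH a term that gives an explicit ratio at bounded rank and depth. For every fixed rank $r\ge3$ and depth $D$ its exponent is $1-\tau^D$, and this is optimal under the planted dense subhypergraph conjecture. The algorithm optimizes only one crowd round and does not need to know the depth.

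The degree of its polynomial running time grows very quickly with $r$ and $1/\epsilon$, so we make no claim of practical efficiency. The exact exponent for rank two and depth at least two remains open.
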